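# Greedy Convergence Rates with Nearly Linear Query Complexity in Monotone Weak Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**—For a monotone set function on $m$ elements with submodularity ratio $\gamma$, the first $n$ selections of the greedy algorithm (Greedy) attain a fraction $1-e^{-\gamma n/k}$ of the value of the best $k$-subset. Standard random sampling makes each iteration cheaper, but it needs to know $k$ and spends on the order of $(m/\gamma)\log(1/\epsilon)$ value queries to reach a fraction $1-\epsilon$. We remove this dependence on $\gamma$, $\epsilon$ and $k$. With $O(\delta^{-3}m\log^4 m)$ queries, a randomized algorithm orders the ground set so that, with probability at least $1-1/m$, the first $n$ elements attain the fraction $1-e^{-(1-\delta)\gamma n/k}$ for all $n$ and $k$. Its sample sizes follow the ruler sequence, and its larger samples are evaluated in blocks. Without blocks, the first $K$ iterations cost $\tilde O(m\sqrt K/\delta)$ queries. For constant $\delta\le1/2$ and $m\ge5K^{3/2}$, this is optimal up to a logarithmic factor among greedy methods that sample single elements uniformly. For the case $n=k$, a second algorithm attains $(1-1/k)(1-e^{-\gamma})$ on every run, with $O(m)$ expected queries and without knowing $\gamma$. We give applications to sparse regression, column subset selection and exact identification.

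**Index Terms**—weak submodular optimization, greedy algorithms, randomized algorithms, query complexity, subset selection

## I. Introduction

We consider subset selection with a monotone weak submodular objective that is accessed through value queries. A single run of Greedy comes with a whole family of guarantees: for every $n$ and $k$, its first $n$ selections attain a fraction $1-e^{-\gamma n/k}$ of the value of the best $k$-subset [2], [3]. The regime $n>k$ is especially important for weak submodular functions. When $\gamma$ is small, as in poorly conditioned regression, the guarantee at $n=k$ says little, while $n=(k/\gamma)\ln(1/\epsilon)$ selections recover a fraction $1-\epsilon$. The cost of these selections is $mn$ queries.

Stochastic-Greedy searches about $m/k$ random elements per iteration [5], [6], which lowers the cost to about $(m/\gamma)\ln(1/\epsilon)$. Hashemi, Vikalo and de Veciana [1] asked how the schedule of sample sizes governs the tradeoff between performance and complexity. They showed that small samples tend to overlook the last elements of the optimal subset, and they proposed an increasing schedule, Progressive Stochastic Greedy (PSG). All of these schedules are tuned to one value of $k$ and spend at least one pass over the data for every $k$ selections. This leaves open whether slower convergence must be paid for with proportionally more queries.

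Our first contribution, Theorem 1, shows that it need not. We propose *Ruler-Greedy*, which uses $O(\delta^{-3}m\log^4m)$ queries in total. With high probability it reproduces the entire family of guarantees above, up to a factor $1-\delta$ in the exponent. It takes none of $k$, $\gamma$, $\epsilon$ as input and assumes only monotonicity. The theorem also transfers other convergence rates of Greedy that are proved by averaging marginal gains over a fixed distribution. The analysis rests on the fact that an element can be selected only once, and therefore cannot be overlooked for long.

Ruler-Greedy departs from the template of [1] by querying some of its samples in blocks. Our next contribution determines what can be achieved inside that template. Without blocks, the same schedule gives the same guarantees for $K$ iterations with $\tilde O(m\sqrt K/\delta)$ queries. Theorem 2 shows that, for $m\ge5K^{3/2}$, any schedule needs $\Omega(m\sqrt K)$ queries, even if it is chosen adaptively.

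We then turn to the classical case $n=k$, where the bounds of [5], [6] hold in expectation and the high-probability bound of [1] assumes a martingale structure on the selected gains. Theorem 3 matches the guarantee of Greedy up to a factor $1-1/k$ *on every run*, with $O(m)$ expected queries and without knowledge of $\gamma$. This order is optimal for $5\le k<m/2$.

Finally, we apply Theorem 1 to sparse regression, column subset selection and, under a gap assumption, exact identification of the optimal subset.

### A. Related Work

Das and Kempe [3] introduced the submodularity ratio, and Elenberg et al. [4] bounded it under restricted strong concavity. For $n=k$, no algorithm with polynomially many queries improves on the factor $1-e^{-\gamma}$ by a constant [8].

For submodular functions, decreasing thresholds give nearly linear query complexity [9], and $O(m/\epsilon)$ deterministic queries give the factor $1-1/e-\epsilon$ [10], [11]. Abdi et al. [12] obtain $1-1/e-O(\log k/\sqrt k)$ in expectation with $4m+1$ queries. Attaining exactly $1-1/e$ deterministically takes $\Omega(m^{4/3})$ queries in the worst case [13]. Threshold methods rely on an old marginal gain being an upper bound on the current one. They extend to functions whose individual gains grow by a bounded factor [14]. The submodularity ratio gives no such control, since it allows a gain of zero to become large.

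The closest results to ours are the sampling bounds of [1], [6], and the extension of Stochastic-Greedy to submodular cover by Chen and Crawford [7]. We know of no earlier algorithm that reaches a fraction $1-\epsilon$ with $O((k/\gamma)\log(1/\epsilon))$ elements and $\tilde O(m)$ queries, uniformly in $\gamma$. Any constant factor requires $\Omega(m/k)$ queries [10], [11], and $\tilde\Omega(m)$ queries when $k=o(m)$ [15].

Several of our ingredients have precedents. Pooling goes back to group testing [16] and was used for submodular functions in [10]. The ruler sequence is a relative of the universal restart schedule of [17]. The one-step estimate in Lemma 1 is in the spirit of the sampling lemma of [18]. The upper bound certified in Theorem 3 is the weak submodular form of the data-dependent bound in [19].

### B. Organization

Section II fixes the notation and recalls the analysis of Greedy. Section III bounds how long an element can be overlooked and introduces Ruler-Greedy. Section IV proves its guarantees and the lower bound for single-element sampling. Section V treats guarantees that hold on every run. Section VI gives applications, and Section VII concludes.

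## II. Background

### A. Notation

The ground set $\mathcal X$ has $m\ge2$ elements. Throughout, $f:2^{\mathcal X}\to\mathbb R$ is monotone and $f(\emptyset)=0$. We write $f_j(S)=f(S\cup\{j\})-f(S)$ and $\mathrm{OPT}_k=\max_{|S|\le k}f(S)$. A query returns $f(S)$ for one set $S$, and only queries are counted. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log m$.

### B. Weak Submodularity

**Definition 1** ([3])**.** The submodularity ratio $\gamma_{n,k}$ is the largest $\gamma\in[0,1]$ such that
$$\sum_{j\in T}f_j(L)\ge\gamma\,\big(f(L\cup T)-f(L)\big)\qquad\text{whenever }|L|<n,\ |T|\le k. \tag{1}$$

Let $c_f\ge1$ and $e_f\ge0$ be the multiplicative and additive weak-submodularity constants of [1]. They are the smallest constants with $f_j(T)\le c_ff_j(S)$ and $f_j(T)\le f_j(S)+e_f$ for all $S\subseteq T$. Telescoping shows that $\gamma_{n,k}\ge1/c_f$, and that the left side of (1) is at least $f(L\cup T)-f(L)-(k-1)e_f$.

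Many analyses of Greedy use such properties only through an inequality of the following kind.

**Definition 2.** Let $\lambda$ be a probability distribution on $\mathcal X$, let $V>0$, and let $\psi:[0,V]\to(0,\infty)$ be nonincreasing. The triple $(\lambda,\psi,V)$ is a *rate bound up to size $n$* if
$$\sum_j\lambda_jf_j(L)\ge\psi(f(L))\qquad\text{whenever }|L|<n,\ f(L)<V. \tag{2}$$
Its *clock* is $\Theta(v)=\int_0^v du/\psi(u)$.

Since $\psi$ is nonincreasing,
$$\Theta(v')-\Theta(v)\ge (v'-v)/\psi(v)\qquad(0\le v\le v'\le V). \tag{3}$$
Each iteration of Greedy therefore either reaches $V$ or advances the clock by at least one. So Greedy reaches $V$ within $n$ iterations if $\Theta(V)\le n$.

### C. Greedy with Random Sampling

Algorithm 1 extends the template of [1], which is the case $g_t=1$.

> **Algorithm 1: Greedy with Pooled Random Sampling**
>
> **Input:** number of iterations $K\le m$, sample sizes $r_t$, block sizes $g_t$.
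>
> 1. Set $S_0=\emptyset$.
> 2. For $t=1,\dots,K$:
>    - Draw $\lceil r_t/g_t\rceil$ independent blocks, each made of $g_t$ independent uniform elements of $\mathcal X$.
>    - Set $S_t=S_{t-1}\cup B$, where $B$ is a drawn block that maximizes $f(S_{t-1}\cup B)$.
> 3. **Output** the selected elements in order of selection, followed by the rest of $\mathcal X$.

We write $P_n$ for the set of the first $n$ elements of the output. An iteration may also be replaced by a *full scan*, that is, by an iteration of Greedy.

## III. Analysis of Miss Probability

A small sample will usually contain no optimal element, so we cannot ask that every iteration succeed. We instead follow one element through the whole run. Whenever it has a chance of being better than the selected block, it also has a proportional chance of being selected, and it can be selected only once.

**Definition 3.** Element $j$ is *missed* in iteration $t$ if $f(S_{t-1}\cup\{j\})>f(S_t)$. Its *exposure* $Z_j$ is the sum of $r_t/m$ over the iterations in which it is missed.

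**Lemma 1.** For every monotone $f$, every schedule, every $j$ and every $z>0$, we have $\Pr(Z_j>z)\le e^{-z}$.

*Proof.* Let $Z_j^{(t)}$ be the exposure accumulated in the first $t$ iterations, and put
$$M_t=\exp\big(Z_j^{(t)}\big)\,\mathbb I(j\notin S_t).$$
We show that $M_t$ is a supermartingale. This is clear in a full scan, which misses nothing, and also when $j\in S_{t-1}$.

Otherwise, condition on the past. Call a block $B$ *weak* if $f(S_{t-1}\cup B)<f(S_{t-1}\cup\{j\})$. Let $\alpha$ be the probability that a block contains $j$, and $\beta$ the probability that it is weak. By monotonicity these events are disjoint. Hence $\alpha+\beta\le1$, which gives $\alpha+\beta\ge\beta/(1-\alpha)$.

With $N=\lceil r_t/g_t\rceil$ blocks, $j$ is missed with probability $\beta^N$. It is selected if some block contains $j$ and every block without $j$ is weak. This has probability
$$(\alpha+\beta)^N-\beta^N\ge\beta^N\big((1-\alpha)^{-N}-1\big)\ge\beta^N\big(e^{r_t/m}-1\big),$$
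where we used $1-\alpha=(1-1/m)^{g_t}$. A missed element is not selected. Therefore
$$\frac{\mathbb E[M_t\mid\text{past}]}{M_{t-1}}\le\beta^Ne^{r_t/m}+1-\beta^N-\beta^N\big(e^{r_t/m}-1\big)=1.$$
If $Z_j>z$, then $M_t>e^z$ in the last iteration that misses $j$. Since $M_0=1$, the maximal inequality for nonnegative supermartingales completes the proof. ∎

### A. Random Sampling on a Ruler Schedule

Suppose that an element is worth $w$ iterations of progress. By monotonicity, it remains better than what the algorithm selects for about $w$ iterations. It is thus enough to look for such elements once every $w$ iterations. A search that is this infrequent can afford to add a block of nearly $w$ elements.

Let $w_t$ be the largest power of two that divides $t$. This is the ruler sequence $1,2,1,4,1,2,1,8,\dots$. Given $\delta,p\in(0,1)$, set
$$\delta_0=\delta/4,\qquad z=\ln(m/p),\qquad\kappa=4z/\delta_0^2,\qquad\Lambda=1+\log_2K.$$
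*Ruler-Greedy* is Algorithm 1 with
$$r_t=\frac{\kappa\,m\,w_t^2}{t},\qquad g_t=\Big\lceil\frac{\delta_0w_t}{\Lambda}\Big\rceil. \tag{4}$$
Its *unpooled version* uses the same $r_t$ with $g_t=1$, and performs a full scan whenever $r_t\ge m$. Neither schedule depends on $f$.

### B. Complexity Analysis of Ruler-Greedy

**Proposition 1.** Ruler-Greedy makes at most $K+256\,\delta^{-3}m\Lambda^3\ln(m/p)$ queries. The unpooled version makes $O\big(\delta^{-1}m\sqrt{K\ln(m/p)}\big)$ queries. In both versions,
$$\sum_{t\le T}g_t\le T+\lfloor\delta_0T\rfloor\qquad\text{for all }T\le K.$$

*Proof.* Below, $w$ ranges over powers of two. The last claim follows from $\sum_{t\le T}w_t\le\sum_{w\le T}w\lfloor T/w\rfloor\le\Lambda T$.

Writing $t$ as $w_t$ times an odd number gives $\sum_{t\le K}w_t/t\le\Lambda(1+\ln K)\le\Lambda^2$. Hence the number of blocks is at most
$$\sum_{t\le K}\Big(1+\frac{r_t}{g_t}\Big)\le K+\frac{\kappa m\Lambda^3}{\delta_0},$$
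which is the first claim.

In the unpooled version, apart from rounding, the iterations $T/2<t\le T$ cost at most
$$m\sum_w\frac Tw\min\Big\{1,\frac{2\kappa w^2}T\Big\}=m\sum_w\min\Big\{\frac Tw,\,2\kappa w\Big\}=O\big(m\sqrt{\kappa T}\big).$$
Summing over $T=K,K/2,K/4,\dots$ gives $O(m\sqrt{\kappa K})$. Rounding adds at most $K\le m$ queries. ∎

The sets queried in iteration $t$ have at most $(1+\delta_0)t$ elements. They are thus hardly larger than the sets that Greedy queries.

## IV. Analysis of Approximation Factor

### A. High-Probability Bounds for All Prefixes

**Theorem 1.** Let $f$ be monotone, and run either version of Ruler-Greedy. With probability at least $1-p$, the following holds simultaneously for every $n\le K$ and every rate bound $(\lambda,\psi,V)$ up to size $n$:
$$\Theta(V)\le(1-\delta)n\quad\Longrightarrow\quad f(P_n)\ge V.$$

The proof goes through a property of the run that does not mention any optimal set. Define the *delay* $d_j(u)$ as the smallest $d\ge1$ such that
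$$f(S_{u-1+d})\ge f(S_{u-1}\cup\{j\}).$$
For Greedy, every delay equals one. Under the ruler schedule, every element has average delay close to one.

**Lemma 2.** Suppose that $Z_j\le z$ for all $j$, and let $T\le K$. There is an integer $T'$ with $(1-\delta_0)T\le T'\le T$ such that, for every $j$,
$$u-1+d_j(u)\le T'\ \text{ for all }u\le T',\qquad\sum_{u=1}^{T'}\big(d_j(u)-1\big)\le\delta_0^2T.$$

*Proof.* For $t\le T$ we have $r_t/m\ge\kappa w_t^2/T$. Hence
$$\sum_{t\le T:\ j\text{ missed in }t}w_t^2\le\frac{zT}\kappa=\frac{\delta_0^2T}4. \tag{5}$$
Let $W\ge1$ be the smallest power of two with $W^2>\delta_0^2T/4$, and let $T'=W\lfloor T/W\rfloor$. Either $W=1$ or $W\le\delta_0\sqrt T$, so $T'\ge(1-\delta_0)T$. By (5), no element is missed in an iteration $t\le T$ that is divisible by $W$.

Fix $j$ and $u\le T'$. For a power of two $w\le W$, let $t_w(u)=w\lceil u/w\rceil\le T'$. Let $w^*$ be the smallest such $w$ for which $j$ is not missed in iteration $t=t_w(u)$. For this $t$,
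$$f(S_t)\ge f(S_{t-1}\cup\{j\})\ge f(S_{u-1}\cup\{j\}).$$
Thus $u-1+d_j(u)\le t\le T'$ and $d_j(u)\le w^*$. Since $w^*-1$ is the sum of the smaller powers of two,
$$d_j(u)-1\le\sum_{w\le W}w\,\mathbb I\big(j\text{ is missed in }t_w(u)\big).$$
Now sum over $u$. A pair $(t,w)$ with $w\mid t$ arises from exactly $w$ values of $u$. Each iteration $t$ that misses $j$ therefore contributes at most $\sum_{w\le w_t}w^2\le\frac43w_t^2$, and (5) completes the proof. ∎

*Proof of Theorem 1.* By Lemma 1 and a union bound, with probability at least $1-p$ we have $Z_j\le z$ for all $j$. The rest of the argument is deterministic.

Fix $n$ and a rate bound with $\Theta(V)\le(1-\delta)n$, and let $T=n-\lfloor\delta_0n\rfloor$. By Proposition 1, $S_T\subseteq P_n$, and $|S_t|<n$ for $t<T$. Suppose that $f(S_T)<V$. Write $\Theta_t=\Theta(f(S_t))$, and take $T'$ from Lemma 2.

Call $u\le T'$ *fast* if there is a $d\ge1$ with $u-1+d\le T'$ and
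$$\Theta_{u-1+d}-\Theta_{u-1}\ge(1-\delta_0)d.$$
Take the first fast index $u$ with such an interval $[u,u-1+d]$, then the first fast index beyond this interval, and so on. These intervals are disjoint and cover all fast indices. Since $\Theta_t$ is nondecreasing,
$$\Theta_T\ge(1-\delta_0)\cdot\#\{\text{fast indices}\}. \tag{6}$$

If $u\le T'$ is not fast, then (2), (3) and the definition of the delay give
$$1\le\sum_j\lambda_j\frac{f_j(S_{u-1})}{\psi(f(S_{u-1}))}\le\sum_j\lambda_j\big(\Theta_{u-1+d_j(u)}-\Theta_{u-1}\big)<(1-\delta_0)\sum_j\lambda_jd_j(u).$$
Hence $\sum_j\lambda_j(d_j(u)-1)>\delta_0$. Averaging Lemma 2 over $\lambda$ shows that there are at most $\delta_0T$ such indices. By (6),
$$\Theta_T\ge(1-\delta_0)(1-2\delta_0)T\ge(1-4\delta_0)n\ge\Theta(V).$$
This contradicts $f(S_T)<V$, because $\Theta$ is strictly increasing. ∎

**Corollary 1.** On the event of Theorem 1, for all $n\le K$ and all $k\le m$,
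$$f(P_n)\ge\big(1-e^{-(1-\delta)\gamma_{n,k}\,n/k}\big)\mathrm{OPT}_k,$$
$$f(P_n)\ge\big(1-e^{-(1-\delta)n/k}\big)\big(\mathrm{OPT}_k-(k-1)e_f\big).$$

*Proof.* Let $\lambda$ be uniform on an optimal $k$-subset. Let $V$ be the claimed lower bound, which we may assume is positive. Take $\psi(v)=\gamma_{n,k}(\mathrm{OPT}_k-v)/k$ in the first case and $\psi(v)=(\mathrm{OPT}_k-(k-1)e_f-v)/k$ in the second. In both cases $\Theta(V)=(1-\delta)n$. ∎

Taking $K=m$ and $p=1/m$ gives the ordering described in the abstract. The submodularity ratio and the accuracy determine how long a prefix is needed, but they do not affect the number of queries. For fixed $\delta$, this number is optimal up to logarithmic factors, since the case $n=k=1$ already requires $\Omega(m)$ queries [10], [11].

### B. Lower Bound for Single-Element Sampling

A *single-element sampling method* draws, in each iteration, uniform elements of $\mathcal X$ or of $\mathcal X\setminus S_{t-1}$, with or without replacement. It queries their gains, stops by an arbitrary adaptive rule, and adds a best drawn element. This class contains Greedy, Stochastic-Greedy, PSG and unpooled Ruler-Greedy.

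**Theorem 2.** Let $K=k^2$ and $m\ge5k^3$. There is a monotone $f$, all of whose submodularity ratios are at least $1/k$, with the following property. Any single-element sampling method that attains $f(S_K)\ge\mathrm{OPT}_k/3$ with probability at least $1/2$ makes at least $m\sqrt K/200$ queries in expectation.

*Proof.* Fix $O=\{o_1,\dots,o_k\}$. Let $h(S)$ be the largest $i\ge0$ with $o_1,\dots,o_i\in S$, and set
$$f(S)=h(S)+|S\setminus O|/m.$$
Then $\mathrm{OPT}_k=k$. If adding $T$ to $L$ increases $h$, the increase is at most $k$. In that case $T$ contains the *next element* $o_{h(L)+1}$, which alone increases $h$ by at least one. The second term of $f$ is modular, so (1) holds with $\gamma=1/k$.

In each iteration, the first draw outside $S_{t-1}$ lies in $O$ with probability at most $k/(m-K)$. With probability at least $3/4$, this happens in no iteration. In that case an element of $O$ is added only if it has positive gain, that is, only if it is the next element. Then $h(S_K)\le N$, where $N$ counts the iterations that draw the next element.

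Success implies $h(S_K)\ge k/3-K/m\ge k/8$. Hence $N\ge k/8$ with probability at least $1/4$, and $\mathbb E N\ge k/32$.

Let $Q$ be the number of queries. Each of the first $m/2$ draws of an iteration is the next element with conditional probability at most $1/(m/2-K)\le4/m$. At most $2Q/m$ iterations have more draws than that. Thus $\mathbb EN\le6\,\mathbb EQ/m$, and $\mathbb EQ\ge mk/192$. ∎

For $\delta,p\le1/2$, Corollary 1 guarantees more than $\mathrm{OPT}_k/3$ on this instance. So for constant $\delta$ and $p$ in this range, the ruler schedule is optimal within the template of [1] up to a factor $O(\sqrt{\log m})$. No schedule in that template attains nearly linear complexity.

## V. Guarantees That Hold on Every Run

We now fix the budget to be $k$, and remove both the failure probability and the factors of $\log m$. Let $G(L)$ be the sum of the $k$ largest gains $f_j(L)$. If $|L|<k$ and $\gamma=\gamma_{k,k}>0$, then (1) gives $\mathrm{OPT}_k\le f(L)+G(L)/\gamma$.

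**Theorem 3.** Let $k\le m$ and $\eta\in(0,1]$. There is a randomized algorithm that, for every monotone $f$, makes $O(m\log^2(2/\eta))$ queries in expectation, all on sets of size at most $k$. It returns a set $S$ with $|S|\le k$ and sets $L_1,L_2$ of size less than $k$. On every run, and for all $\gamma\in(0,1]$,
$$f(S)\ge\Big(1-\frac\eta k\Big)\Big(1-\Big(1-\frac\gamma k\Big)^k\Big)\min_{L\in\{L_1,L_2\}}\Big(f(L)+\frac{G(L)}\gamma\Big). \tag{7}$$

Write $\gamma=\gamma_{k,k}$. With $\eta=1$ we obtain $f(S)\ge(1-1/k)(1-e^{-\gamma})\mathrm{OPT}_k$ from $O(m)$ expected queries. The second factor in (7) is at most $\gamma$, and it exceeds $1-e^{-\gamma}$ by at least $\gamma^2/(8k)$. Hence $f(S)\ge(1-e^{-\gamma})\mathrm{OPT}_k$ whenever $\gamma\ge8\eta$.

The algorithm has three parts. A deterministic rule plans target values. A sampling procedure either meets each target or reports that it is too high. Finally, two of these reports are verified.

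### A. Planning the Targets

A *line* is a function $\ell(v)=a-bv$ with $a\ge0$ and $0\le b\le1/k$. It represents a hypothesis $b=\gamma/k$, $a=\gamma\mathrm{OPT}_k/k$. Its *trajectory* is given by $x_0=0$ and $x_{i+1}=x_i+\ell(x_i)$. Thus
$$x_i=a\,s_i(b),\qquad s_i(b)=\sum_{l=0}^{i-1}(1-b)^l\in[i/2,\,i]\qquad(i\le k).$$

A *cut* is a triple $(L,F,h)$ with $0\le F\le f(L)$ and $h\ge0$. A line *obeys* the cut if $\ell(F)\le h$. The cut is *sound* if $kh\ge G(L)+f(L)-F$.

We begin with two iterations of Greedy, and let $F_1,F_2$ be the values reached. An iteration of Greedy at a set $L$ records the sound cut $(L,f(L),G(L)/k)$. If $F_1=0$, then (7) holds with $L_1=\emptyset$. If $k<8$, we run Greedy for exactly $k$ iterations and go to Section V-C. So assume $F_1>0$ and $k\ge8$.

At stage $i$, where $2\le i<k$, a line is *active* if it obeys all cuts so far and $x_k\ge F_i$. The active set is compact and only shrinks over time. Define
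$$\sigma_i=\frac\eta2\sqrt{i/k},\qquad H_i(\ell)=F_i-x_i+a\sigma_i,\qquad\theta=\max_{\ell\text{ active}}\Big(\ell(F_i)-\frac{H_i(\ell)}{6i}\Big).$$
Let $\ell^*$ be a maximizer and let $\tau$ be the largest $a$ of an active line. Put
$$\nu=\frac{H_i(\ell^*)}{12i},\qquad X=\frac{k\nu}\tau.$$
Note that $\tau$ is positive and nonincreasing. Two moves are available:

- *Advance:* set $F_{i+1}=F_i+\max\{\theta,0\}$ and pass to stage $i+1$.
- *Cut* (only if $\theta>0$): record $(S,F_i,\theta+\nu)$, where $S$ is the current solution.

The process ends when $i=k$ or when no line is active.

**Lemma 3.** For every sequence of moves, the following hold.

(a) If $F$ is the final target, every line that obeys all cuts has $(1-\eta/k)x_k\le F$.

(b) At all times $\theta\le\tau$ and $X\ge\eta/960$. If $\theta>0$, then $X\le k-i$.

(c) For $Y_0\ge1$, the sum of $\min\{1,(Y_0/X)^{1/4}\}$ over all cut moves is $O(\log^2(2Y_0/\eta))$.

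*Proof.* Consider a line that has been active so far. The first cut gives $a\le F_1$, so $H_1\ge a\sigma_1$. Suppose that $H_l\ge0$. The choice of $\theta$, or the second cut when $l=1$, gives
$$F_{l+1}-F_l\ge\ell(F_l)-H_l/(6l).$$
On the other hand,
$$x_{l+1}-x_l=\ell(F_l)+b(F_l-x_l)\le\ell(F_l)+H_l/(l+1).$$
Since $\frac1{6l}+\frac1{l+1}\le\frac2{l+2}$, we obtain
$$H_{l+1}\ge\frac l{l+2}H_l+a(\sigma_{l+1}-\sigma_l).$$
Using $\sigma_{l+1}-\sigma_l\ge\sigma_l/(2l+1)$, induction yields
$$H_l\ge a\sigma_l/5,\qquad l(l+1)H_l\text{ is nondecreasing}. \tag{8}$$

(a) The claim is clear if $x_k<F$. Otherwise the line was active throughout, and the process reached stage $k$. Then (8) gives $F\ge x_k-a\eta/2\ge(1-\eta/k)x_k$.

(b) By (8), $\theta\le\tau$. Also by (8), an active line satisfies $F_l\ge a(l/2-2/5)\ge al/4$ for $2\le l\le i$. If $a<F_i/(2i)$, then $H_i\ge F_i/2$, and otherwise we use $H_i\ge a\sigma_i/5$. Hence
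$$\tau\le\frac{4F_l}l\quad(2\le l\le i),\qquad H_i\ge\frac{\sigma_iF_i}{10i}. \tag{9}$$
It follows that $X\ge k\sigma_i/(480i)\ge\eta/960$.

If $\theta>0$, then $2\nu<\tau$, so $X<k/2$. This suffices for $i\le k/2$. For $i>k/2$, activity gives $H_i\le x_k-x_i+a/2\le(k-i+\frac12)\tau$, so $X\le(k-i+\frac12)/6$.

(c) Give a cut move the *type* $(n,\omega)$, where $n$ and $\omega$ are integer powers of two with $n\le i<2n$ and $\omega\le H_i(\ell^*)<2\omega$. We claim that each type occurs $O(1)$ times.

For $l\in\{n/2,n\}$, (8) shows that the maximizer $\ell^*$ has $|F_l-x_l|\le4H_l\le64H_i\le128\omega$. So the points $(x_{n/2},x_n)$ of all maximizers of one type lie in a square of side $256\omega$.

Let $\ell=(a,b)$ be the maximizer of one such move, made at stage $i$. Let $\ell'$ be the maximizer of a later one. Since $\ell(F_i)=\theta+2\nu$ and $\ell'$ obeys the earlier cut,
$$\ell(F_i)-\ell'(F_i)\ge\nu\ge\omega/(24n).$$
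Moreover, $\theta>0$ gives $H_i(\ell)<6ia$, so $F_i\le x_i+H_i\le14na$. By Lemma 5 in the Appendix, the points of $\ell$ and $\ell'$ differ by at least $\omega/16800$ in some coordinate. The square holds only $O(1)$ points that are so separated, which proves the claim.

By (9), a move of type $(n,\omega)$ has $X\ge k\omega/(96F_n)$ and $\omega\ge\sigma_nF_n/(40n)$. Number the possible values of $n$ downward by $v=0,1,\dots$. For each $n$, number the possible values of $\omega$ upward by $u=0,1,\dots$. Then $X\ge\eta\,2^{u+v/2}/7680$, and summing over $u$ and $v$ gives (c). ∎

### B. Meeting the Targets by Sampling

We maintain a set $S$ with $|S|\le i$ and $f(S)\ge F_i$. Its *surplus* is $\xi=(f(S)-F_i)/\tau$. Let $Y_0=C_0/\eta$ for a large absolute constant $C_0$, and put
$$\vartheta=\theta-\frac{\tau(2\xi+\xi^2)}k,\qquad Y=X+\xi+\xi^2,\qquad y_j=\frac{\max\{f_j(S)-\vartheta,0\}}\tau,$$
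$$g=\max\{1,\lfloor\sqrt Y\rfloor\},\qquad\pi=\min\{1,(Y_0/Y)^{1/4}\}.$$

If $\xi\ge k-i$, we advance to the end without further queries. Otherwise, if $\vartheta\le0$, we advance once without changing $S$.

In the remaining case, partition $\mathcal X$ into $\lceil m/g\rceil$ blocks of size at most $g$. Call a block $B$ *heavy* if $f(S\cup B)-f(S)\ge2g\tau$. We then play one *round*:

1. With probability $1/(2\pi m)$, *audit*. Query all blocks, and query each element independently with probability $\pi$. If no block is heavy and the sampled $y_j$ sum to at most $\pi Y/2$, cut and end the round.
2. Query a uniform block. If it is heavy, add it to $S$, advance $g$ times, and end the round.
3. Query a uniform element $j$. If $f_j(S)\ge\vartheta$, add it to $S$ and advance once.

We repeat these rules, with all quantities recomputed, until the process ends.

**Lemma 4.** The procedure preserves $|S|\le i$ and $f(S)\ge F_i$. It makes $O(m\log^2(2/\eta))$ queries in expectation. With probability at least $1/2$, all its cuts are sound.

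*Proof.* *Invariants.* In a round, Lemma 3(b) gives $Y<(k-i+1)^2$. Hence $g\le k-i$ and $\pi m\ge1$. Every advance raises the target by at most $\tau$. This justifies the rule for $\xi\ge k-i$, and it shows that adding a heavy block raises $\xi$ by at least $g$.

Any other advance lowers $\xi$ by at most $\min\{1,(2\xi+\xi^2)/k\}$, which is at most $\xi/2$ because $k\ge8$. In step 3, $\xi$ is then raised by $y_j$. A decrease of $\tau$ only raises $\xi$. Thus $\xi$ stays nonnegative.

*Number of rounds.* Consider the concave potential
$$\Phi(\xi)=\int_0^\xi\frac{dv}{(\eta+v)(1+v)}\le\Phi(\infty)=O(\log(2/\eta)).$$
Give a round the *credit* $\Phi(\xi+g)-\Phi(\xi)$ if it adds a block, and $\Phi(\xi+y_j)-\Phi(\xi)$ if it adds the element $j$. Each of the decreases of $\xi$ just described costs at most
$$\frac{2\xi+\xi^2}k\,\Phi'(\xi/2)\le\frac8k$$
in potential. By concavity, the total credit is at most $\Phi(\infty)+8$.

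Call a round *rich* if some block is heavy or $\sum_jy_j\ge Y/4$. Such a round has no audit with probability at least $1/2$. Its expected credit is $\Omega(1/m)$, as the following three cases show.

- Suppose that a block is heavy. It is drawn with probability at least $g/(2m)$. Since $\xi\le2g$, the credit is at least $g/(1+\xi+g)^2\ge1/(16g)$.
- Suppose that no block is heavy and $Y\ge1$. Monotonicity gives $y_j\le2g\le2\sqrt Y$ for all $j$. Since $\xi\le\sqrt Y$, the credits of the $m$ elements sum to at least $\sum_jy_j/(16Y)\ge1/64$.
- Suppose that no block is heavy and $Y<1$. By concavity, the credits of the $m$ elements sum to at least $\Phi(\xi+Y/4)-\Phi(\xi)$. This is $\Omega(1)$, because $\xi\le Y$ and $\eta\le960Y$.

Next, *charge* each cut its value of $\pi$. Since $Y\ge X$, Lemma 3(c) bounds the total charge. In a round that is not rich, an audit cuts with probability at least $1/2$ by Markov's inequality. The expected charge of such a round is therefore at least $1/(4m)$.

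Every round thus has conditional expected credit plus charge $\Omega(1/m)$, while both totals are bounded on every run. The expected number of rounds is consequently $O(m\log^2(2Y_0/\eta))$, with a constant that does not depend on $C_0$. An audit costs $O(\pi m)$ expected queries, because $1/g\le2\pi$. So a round costs $O(1)$ expected queries.

*Soundness.* If $\sum_jy_j\le Y$, then
$$G(S)\le k\vartheta+\tau Y=k(\theta+\nu)-(f(S)-F_i),$$
and a cut is sound. An unsound cut therefore requires $\sum_jy_j>Y$, no heavy block, and $\pi<1$. In that case $y_j\le2\sqrt Y$ for all $j$. By the Chernoff bound, the audit cuts with probability at most
$$\exp\big(-\pi\sqrt Y/16\big)=\exp\big(-\sqrt{Y_0}/(16\pi)\big).$$
For $Y_0\ge256$, a round thus makes an unsound cut with probability at most $e^{-\sqrt{Y_0}/16}/m$. Multiplying by the expected number of rounds gives at most $1/2$ when $C_0$ is large enough. ∎

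### C. Verification and Optimality

*Proof of Theorem 3.* Run the procedure and set $U=f(S)/(1-\eta/k)$. By Lemmas 3(a) and 4, every line that obeys all cuts has $x_k\le U$. When $k<8$, the same holds with $U=f(S)$, by induction over the iterations of Greedy.

Apply this to the line with $a=\min(h+bF)$, where the minimum is over the cuts. We get
$$\min_{(L,F,h)}(h+bF)\le U/s_k(b)\qquad\text{for all }b\in[0,1/k]. \tag{10}$$
By Lemma 6 in the Appendix, each set $\{b:h+bF>U/s_k(b)\}$ is an interval. These finitely many intervals have no common point. By Helly's theorem on the line, some two of them have no common point. So two cuts suffice in (10).

Compute $G(L)$ for these two cuts, using $2m$ queries. If either cut is unsound, restart with fresh randomness. By Lemma 4, at most two attempts are needed in expectation.

If both cuts are sound, return $S$ and their sets $L_1,L_2$. For $b=\gamma/k$, a sound cut satisfies
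$$h+bF\ge G(L)/k+bf(L)=b\big(f(L)+G(L)/\gamma\big).$$
Since $b\,s_k(b)=1-(1-b)^k$, (10) gives (7). ∎

**Proposition 2.** Let $k<\alpha m$. Suppose that an algorithm returns, on every run and for every nonnegative modular function, a set of size at most $k$ and value at least $\alpha\mathrm{OPT}_k$. Then it makes at least $\alpha m-2$ queries on every run for $f(S)=|S|$.

*Proof.* Fix a run with $Q$ queries. Consider the nonnegative weight vectors that agree with $f$ on the queried sets, on the output and on $\mathcal X$. They form a nonempty polytope. A vertex of this polytope has at most $Q+2$ nonzero weights, and these sum to $m$. With the same random choices, the algorithm returns the same set for that vertex. Hence $k\ge\alpha m\min\{1,k/(Q+2)\}$, and the claim follows. ∎

For $k\ge5$, Theorem 3 achieves $\alpha=1/2$ on modular functions. For fixed $\eta$ and $5\le k<m/2$, its complexity is therefore optimal up to a constant.

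## VI. Applications to Subset Selection

The following statements hold on the event of Theorem 1, for all $n\le K$ and for either version of Ruler-Greedy. We write $\Pi_S$ for the orthogonal projection onto the span of the columns of $\mathbf A$ indexed by $S$.

### A. Sparse Regression

Let $\mathbf A$ have unit columns $\mathbf a_j$, and let $f(S)=\|\Pi_S\mathbf y\|^2$. Corollary 1 applies with the spectral bounds on $\gamma$ from [3], [4]. Without any condition on $\mathbf A$, we also recover the rate of Barron et al. [20].

**Corollary 2.** For every vector $\mathbf x$,
$$\|\mathbf y-\Pi_{P_n}\mathbf y\|^2\le\|\mathbf y-\mathbf A\mathbf x\|^2+\frac{4\|\mathbf x\|_1^2}{(1-\delta)n}.$$

*Proof.* Let $V^*=\|\mathbf y\|^2-\|\mathbf y-\mathbf A\mathbf x\|^2$ and $V=V^*-4\|\mathbf x\|_1^2/((1-\delta)n)$. We may assume $V>0$. For $\mathbf r=\mathbf y-\Pi_L\mathbf y$, we have $f_j(L)\ge\langle\mathbf a_j,\mathbf r\rangle^2$ and
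$$\langle\mathbf A\mathbf x,\mathbf r\rangle=\|\mathbf r\|^2-\langle\mathbf y-\mathbf A\mathbf x,\mathbf r\rangle\ge\tfrac12\big(V^*-f(L)\big).$$
By Jensen's inequality, (2) holds with $\lambda_j=|x_j|/\|\mathbf x\|_1$ and $\psi(v)=(V^*-v)^2/(4\|\mathbf x\|_1^2)$. The clock satisfies $\Theta(V)\le(1-\delta)n$. ∎

### B. Column Subset Selection

Let $f(S)=\|\Pi_S\mathbf A\|_F^2$. The next bound is of the form proved for Greedy by Altschuler et al. [21].

**Corollary 3.** Let $O$ be any set of $k$ linearly independent columns. Let $\mu$ be the smallest eigenvalue of their Gram matrix after they are scaled to unit norm. Then
$$f(P_n)\ge\Big(1-\frac{4k}{(1-\delta)\mu n}\Big)f(O).$$

*Proof.* Let $\mathbf R=\mathbf A-\Pi_L\mathbf A$ and suppose that $f(L)\le f(O)$. Then
$$\sum_{j\in O}f_j(L)\ge\mu\|\Pi_O\mathbf R\|_F^2\ge\mu\big(\sqrt{f(O)}-\sqrt{f(L)}\big)^2\ge\frac{\mu\,(f(O)-f(L))^2}{4f(O)}.$$
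Apply Theorem 1 with $\lambda$ uniform on $O$ and $\psi(v)=\mu(f(O)-v)^2/(4kf(O))$. ∎

### C. Exact Identification

**Corollary 4.** Let $|S^\star|=k$ and $0<\Delta<f(S^\star)$. Suppose that $f(L)<f(S^\star)-\Delta$ for every set $L\not\supseteq S^\star$ of size at most $n$, and that
$$(1-\delta)\gamma_{n,k}\,n\ge k\ln\big(f(S^\star)/\Delta\big).$$
Then $S^\star\subseteq P_n$. Given $k$, at most $n$ further queries identify $S^\star$.

*Proof.* The proof of Corollary 1, applied to $S^\star$, gives $f(P_n)\ge f(S^\star)-\Delta$. Hence $S^\star\subseteq P_n$. The value $f(P_n\setminus\{j\})$ is below $f(S^\star)-\Delta$ for $j\in S^\star$, and it is at least $f(S^\star)$ for every other $j$. The $k$ smallest of these values therefore identify $S^\star$. ∎

## VII. Conclusion

For monotone objectives, the convergence rate of Greedy can be reproduced within a factor $1-\delta$ by a nearly linear number of value queries, whatever the submodularity ratio and the accuracy. Greedy methods that sample single elements uniformly need about $m\sqrt K$ queries for $K$ iterations on large ground sets, and the ruler schedule nearly attains this. When the budget equals $k$, a linear expected number of queries gives the guarantee of Greedy, up to a factor $1-1/k$, on every run.

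These results concern query complexity. If single gains can be updated much faster than $f$ can be evaluated, a block query costs more than a single-element query, and the unpooled bound is the relevant one. We have not optimized the constants, which are large in Theorem 3, and we have not evaluated the algorithms experimentally. It remains open whether the logarithmic factors in Proposition 1 can be removed, what the right dependence on $\delta$ is, and whether Theorem 3 holds with $\eta=0$ and $O(m)$ queries.

## Appendix: Auxiliary Lemmas

**Lemma 5.** Let $n\le k$ be even and positive. Suppose that the trajectories of the lines $\ell=(a,b)$ and $\ell'=(a',b')$ differ by at most $d$ at times $n/2$ and $n$. Then $|\ell(F)-\ell'(F)|\le700d/n$ for $0\le F\le14na$.

*Proof.* Let $l=n/2$, $y=(1-b)^l$ and $y'=(1-b')^l$. Since $x_n=(1+y)x_l$ and $x'_n=(1+y')x'_l$, we have $x_l|y-y'|\le3d$. Also $x_l\ge al/2$, and $|y-y'|\ge l|b-b'|/2$ because $l\le k/2$. Hence $a|b-b'|\le12d/l^2$.

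Next, $|s_l(b)-s_l(b')|\le l^2|b-b'|/2$, which gives $|a-a'|\,s_l(b')\le7d$. So $|a-a'|\le14d/l$. Therefore
$$|\ell(F)-\ell'(F)|\le\frac{14d}l+28l\cdot\frac{12d}{l^2}=\frac{700d}n.\qquad∎$$

**Lemma 6.** The function $1/s_k(b)$ is convex on $[0,1]$.

*Proof.* Write $s(q)=\sum_{i=0}^{k-1}q^i$ with $q=1-b$. It suffices to show that $2(s')^2-ss''$ has nonnegative coefficients. After symmetrization, the coefficient of $q^{N-2}$ is
$$\sum\big(3il-N(N-1)/2\big),$$
where the sum is over $i+l=N$ with $0\le i,l<k$. Without the restriction $i,l<k$, this sum is zero. The restriction removes only the terms with the smallest products $il$, so the remaining sum is nonnegative. ∎
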